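# A Blessing of Dimensionality for Policy Evaluation and Optimization with Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods evaluate and optimize deterministic policies for a continuous treatment at the rate $n^{-s/(2s+1)}$, where $s$ is the smoothness of the dose response. This rate does not involve the number $d$ of covariates, and it gives nothing when $s=0$. We show that it describes a degenerate worst case, and that generically covariates take the place of smoothness. For evaluation, the minimax mean squared error over typical linear policies is of exact order $n^{-(2s+d)/(2s+d+1)}$. For optimization, we take an arbitrary bounded measurable dose response and shift it once by a random quadratic function of the covariates, of size $\sigma$. If $d\gtrsim\log n$, kernel policy optimization then has regret $\tilde O(\sqrt{d/(n\sigma)})$ against the best linear policy, and this is minimax optimal up to logarithms. In fixed dimension, for almost every quadratic shift, the regret is that of a response with at least $s+(d-\sqrt{2d+2})/2$ derivatives. Linear shifts do not suffice. The proofs rest on new maximal inequalities for averages over random quadratic graphs.

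## 1 Introduction

Doses, prices and durations are continuous decisions, and a rule that personalizes them must often be learned from logged data. A deterministic rule almost never agrees exactly with a logged treatment. Kallus and Zhou [11] addressed this by weighting nearby treatments with a kernel and optimizing the resulting estimate, a method they call continuous policy optimization (CPO). They stressed that its rate does not deteriorate with the number of covariates.

The price appears to be a smoothness assumption and a slow rate. With two derivatives in the dose, [11] gives evaluation error $n^{-2/5}$ and regret $n^{-1/4}$ for linear policies. With $s$ derivatives, the regret bound was later improved to $n^{-s/(2s+1)}$ [1]. The worst case allows no better exponent, because the response may hide a thin ridge along the graph of one policy. Without smoothness, learning is impossible in the worst case.

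Such a ridge must follow the graph through all of covariate space. This is a coincidence between the environment and the policy class, and it becomes more demanding as covariates are added. We ask how hard the problem is when the coincidence is absent, and give three answers.

- **Evaluation.** In every fixed environment, almost every linear policy can be evaluated as if the response had $s+d/2$ derivatives. The resulting rate is minimax for the error averaged over policies (Sec. 3).
- **Optimization with many covariates.** After a small random quadratic shift of the dose axis, and with $d\gtrsim\log n$, CPO has root-$n$ regret up to logarithms. The response need only be bounded and measurable. The dependence on $n$, $d$ and the size of the shift is optimal up to logarithms (Sec. 4.1).
- **Optimization in fixed dimension.** For almost every quadratic shift, CPO over linear policies beats $n^{-s/(2s+1)}$ by a power of $n$ whenever $d\ge3$. For $d\ge8$ it beats $n^{-2/5}$ with no smoothness at all (Sec. 4.2).

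The method is that of [11], with a flat-top kernel and a much wider bandwidth than existing theory recommends.

## 2 Policy Evaluation Methodology

### 2.1 Problem Setup and Notation

We observe $n\ge 2$ i.i.d. triples $(x_i,t_i,y_i)$. The covariate $X$ lies in the closed unit ball $\mathbb B\subset\mathbb R^d$. The treatment $T$ has a known conditional density $q(t\mid x)$, and $Q_i=q(t_i\mid x_i)$. The outcome $Y\in[-1,1]$ is a loss. We assume unconfoundedness, so the dose response $r(x,t)=\mathbb E[Y(t)\mid X=x]$ is a version of $\mathbb E[Y\mid X=x,T=t]$.

A policy is a Borel map $\tau:\mathbb B\to[0,1]$, with value $V_\tau=\mathbb E\,r(X,\tau(X))$. The regret of $\hat\tau$ against a class $\Pi$ is
$$\mathrm{Reg}=V_{\hat\tau}-\inf_{\tau\in\Pi}V_\tau .$$
Write $z=(1,x)\in\mathbb R^{N}$, where $N=d+1$. The linear class $\Pi_{\rm lin}$ consists of the maps $\tau_\theta(x)=\theta^\top z$ that take values in $[0,1]$. Its parameter set $\Theta\subset\mathbb R^N$ is a convex body.

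**Assumption 1.** The density $f_X$ of $X$ is at most $B^d$ times the uniform density on $\mathbb B$, for some $B\ge1$.

**Assumption 2.** $q(t\mid x)\ge q_0>0$ for all $x$ and all $t\in[-1,2]$.

**Assumption 3.** $r(x,t)=\mu(x,t+\xi(x))$ for a *shift* $\xi$ and a *base response* $\mu\in\mathcal H_s$, $s\ge0$.

Here $\mathcal H_0$ is the set of all Borel functions $\mu:\mathbb B\times\mathbb R\to[-1,1]$ that vanish for $|t|>3$. For $s>0$, the class $\mathcal H_s$ also requires each $\mu(x,\cdot)$ to have Hölder norm of order $s$ at most one. No regularity in $x$ is assumed for $\mu$, $f_X$ or $q$. In Sec. 3 there is no shift: $\xi=0$.

Nets of policy classes are taken in the supremum norm. Unless stated otherwise, constants $c,C$ may depend on $d$, $s$, $B$, the bounds on $q$, the kernel and the policy class. They never depend on $n$, $h$ or $\mu$.

### 2.2 Related Work

Kernel weighting for deterministic policies was developed in [11], and [3] gives a related dose-finding method. Doubly robust versions have mean squared error $n^{-4/5}$, which [10] expected to be minimax under two derivatives. Ai, Fang and Xie [1] bound the regret by $\sqrt{\mathrm{VC}(\Pi)/(nh)}+h^s$, using the flat-top kernels of [18]. In all these analyses the order of the bias is set by smoothness in the dose. Root-$n$ regret is known when the response is parametric in the treatment [5]. Smoothness can also be avoided by competing with randomized, kernel-smoothed policies [13, 14]. We keep the deterministic benchmark and a nonparametric response.

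Several ideas come from other fields. The value of a linear policy is a Radon transform, which classically gains $d/2$ derivatives in $L^2$ [16]. Theorem 1 is a form of this fact, and Falconer [7] and Oberlin and Stein [17] proved versions uniform in the intercept. Such results cannot be uniform over all linear policies, which is what optimization requires.

Perturbing a worst-case instance is the method of smoothed analysis [19], used in [12] to show that perturbed contexts provide exploration. The closest analytic phenomenon is regularization by noise, in which averaging a fixed function along a generic rough path makes it smoother [2, 4, 8]. Our main perturbation is instead a quadratic polynomial, which has finitely many degrees of freedom and no independence at small scales. We treat it by expanding even moments, as in Fourier restriction theory [22], and by an identity from volume sampling [6, 9]. We do not know of earlier versions of the resulting estimates, Lemmas 10 and 12.

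### 2.3 Off-Policy Continuous Estimator

Fix a kernel $K$ whose Fourier transform is smooth, real and even, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. We also require $|K(u)|\le Ce^{-c\sqrt{|u|}}$, which holds for the usual cutoff built from $e^{-1/\omega}$. For a bandwidth $h\in\{1,\frac12,\frac14,\dots\}$, let $K_h=K(\cdot/h)/h$ and
$$\hat v_\tau=\frac1n\sum_{i=1}^nK_h\big(\tau(x_i)-t_i\big)\,\mathbb I\{t_i\in[-1,2]\}\,\frac{y_i}{Q_i}.$$
CPO returns a policy $\hat\tau\in\Pi$ that minimizes $\hat v_\tau$ to within $1/n$. It uses neither $\xi$ nor $f_X$.

The bias of $\hat v_\tau$ is essentially the average, over $X$, of the high-frequency part of $r(X,\cdot)$ at $\tau(X)$. This part may be large for every individual. Our results come from cancellation between individuals.

## 3 Off-Policy Evaluation Analysis

### 3.1 Bias and Variance for Typical Linear Policies

**Theorem 1.** Under Assumptions 1–3 with $\xi=0$,
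$$\int_\Theta\big(\mathbb E\hat v_{\tau_\theta}-V_{\tau_\theta}\big)^2d\theta\le Ch^{2s+d},\qquad \sup_\tau\operatorname{Var}(\hat v_\tau)\le\frac C{nh}.$$

*Proof outline.* At frequency $\lambda$, the contributions of two individuals are nearly orthogonal in $\theta$ unless their covariates are within $1/\lambda$. See Appendix A.2. ∎

### 3.2 Mean Squared Error and Minimax Optimality

**Theorem 2.** Let Assumptions 1–3 hold with $\xi=0$, and put $\rho_n=n^{-\frac{2s+d}{2(2s+d+1)}}$. With $h\asymp n^{-1/(2s+d+1)}$,
$$\int_\Theta\mathbb E(\hat v_{\tau_\theta}-V_{\tau_\theta})^2\,d\theta\le C\rho_n^2 .$$
For each $\mu$ and almost every $\theta\in\Theta$, the mean squared error at $\theta$ is $O(\rho_n^2\log^2n)$.

Conversely, suppose $q$ is bounded above and $n$ is large. Then every estimator has integrated mean squared error at least $c\rho_n^2$ for some $\mu\in\mathcal H_s$.

*Proof outline.* The upper bounds follow by balancing bias and variance. The lower bound uses a response made of independent signs on small cells. See Appendices A.2 and A.6. ∎

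Each continuous covariate is thus worth half a derivative in the dose. The exceptional set of policies depends on $\mu$, so the theorem is consistent with worst-case lower bounds at a fixed policy.

## 4 Continuous Policy Optimization

Theorem 2 does not give a regret bound, because the best policy may be one of the exceptions. We therefore study a generic environment. An adversary picks $\mu$, and then one shift
$$\xi(x)=\sigma\,z^\top Gz \tag{1}$$
is drawn, where $0<\sigma\le1$ and $G$ is an $N\times N$ matrix of independent standard normals. Each individual's response curve is translated by an amount with standard deviation at most $2\sigma$, and is exactly as rough as before.

The shift is the same for all observations and at deployment. The benchmark is the best policy for the realized shift. Expected regret averages over $G$ and the data, and constants do not depend on $\sigma$. One may equally view $\mu$ as the fixed environment and $\Pi+\xi$ as a class of adjustments to a generic baseline rule.

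The quadratic terms are necessary. Let $\mu(x,t)=-\mathbb I\{t=t_0\}$, with $t_0$ uniform on $[\frac13,\frac23]$. The data carry no information about $t_0$, so any learned policy has value $0$ almost surely. If $\xi$ is affine and $|\xi|\le\frac13$, the linear policy $t_0-\xi$ has value $-1$. The regret is then $1$ for every $n$.

### 4.1 Root-$n$ Regret with Many Covariates

**Theorem 3.** Let Assumptions 1–3 hold with $s=0$ and the shift (1). There are constants $C_1,C_2$, depending only on $B$, $q_0$ and $K$, with the following property.

Let $n\ge5$, $D\ge1$ and $R=1+D/d$. Suppose $\Pi$ has an $\varepsilon$-net of size at most $\varepsilon^{-D}$ for every $\varepsilon\le1/n$, and that $d\ge C_1R\log n$. Let $h$ be the largest dyadic number not exceeding $\sigma/(C_1\sqrt R\log^2n)$. Then CPO satisfies
$$\mathbb E\,\mathrm{Reg}\le C_2R^{1/4}\sqrt{\frac{D\log^3n}{n\sigma}} .$$

*Proof outline.* The $p$-th moment of the bias involves matrices $\sum_{i\le p}\omega_ix_ix_i^\top$ with large coefficients. Such a matrix can be small only if a constant fraction of the $x_i$ lie near the span of the others. This is rare enough to allow $p\asymp d$ and a union bound over $\Pi$. The expected supremum of the bias is then $O(1/n)$. See Appendix A.3. ∎

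For example, let $\Pi_{\rm clip}$ consist of the maps $\theta^\top z$ with $\|\theta\|\le n$, clipped to $[0,1]$. We may take $D=3(d+1)$. Once $d\ge7C_1\log n$, every bounded measurable base response gives
$$\mathbb E\,\mathrm{Reg}\lesssim\sqrt{d\log^3n/(n\sigma)} .$$
No method does better, apart from the logarithms.

**Theorem 4.** Let $X$ be uniform on $\mathbb B$, let $q\le q_1$, and let $\xi$ be given by (1). There are $c,C>0$, depending only on $q_1$, such that the following holds when $\sigma\le c$ and $C\le d\le n$. For every learner there is $\mu\in\mathcal H_0$ whose expected regret against $\Pi_{\rm clip}$ is at least $c\min\{1,\sqrt{d/(n\sigma)}\}$. The learner may know $\xi$ and may return any policy.

*Proof outline.* Hide a ridge of width $\sigma$ along one of $e^{cd}$ policies and apply Fano's inequality. See Appendix A.4. ∎

### 4.2 Regret in Fixed Dimension

Call $\Pi$ a *smooth $D$-parameter class* if it is contained in a family $\{\tau_\theta:\theta\in[0,1]^D\}$ of real Borel functions whose $\theta$-derivatives of orders $1,\dots,D$ are continuous in $\theta$ and uniformly bounded. Examples are $\Pi_{\rm lin}$, with $D=d+1$, and networks with smooth activations and bounded weights. Define
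$$\kappa=\min_{m\in\{1,\dots,d+1\}}\Big(\frac{m-1}2+\frac Dm\Big),\qquad\gamma=s+\frac{d-\kappa}2 .$$
If $2D\le(d+1)^2$, the choice $m=\lceil\sqrt{2D}\,\rceil$ shows that $\kappa\le\sqrt{2D}$.

**Theorem 5.** Let Assumptions 1–3 hold with the shift (1), and let $\Pi$ be a smooth $D$-parameter class with $\gamma>0$. Then CPO satisfies
$$\mathbb E\,\mathrm{Reg}\le C\sigma^{-(d+1)/2}h^\gamma\sqrt{\log(2/h)}+C\sqrt{\frac{\log n}{nh}} .$$

*Proof outline.* The $2m$-th moment of the bias counts approximate solutions of $UU^\top=U'U'^\top$ in $N\times m$ matrices. We bound their volume row by row. See Appendix A.5. ∎

**Corollary 6.** In the setting of Theorem 5, take $h\asymp n^{-1/(2\gamma+1)}$. For every $\mu\in\mathcal H_s$ and Lebesgue-almost every quadratic polynomial $\xi$, the expected regret in the fixed environment $\mu(x,t+\xi(x))$ is
$$O\big(n^{-\gamma/(2\gamma+1)}\log^2n\big).$$

For $\Pi_{\rm lin}$, we have $\gamma>s$ when $d\ge3$, and $\gamma>s+2$ when $d\ge8$. Taking $m=d$ shows that every smooth class with $D<d(d+1)/2$ parameters is learnable with no smoothness in the response. This threshold is sharp to leading order. The class of all quadratic policies has $(d+1)(d+2)/2$ parameters and can cancel a small shift, so the example at the start of this section applies to it.

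**Theorem 7.** Let Assumptions 1–3 hold.

(a) Suppose $q$ is bounded above. Let $\xi$ be any random shift that, with probability $\pi_0>0$, is bounded by $1$ and $1$-Lipschitz. For large $n$, every learner with values in $\Pi_{\rm lin}$ has expected regret at least $c\pi_0\,\rho_n\sqrt{\log n}$ against $\Pi_{\rm lin}$ for some $\mu\in\mathcal H_s$. This holds even if it knows $\xi$.

(b) There are random shifts of arbitrarily small $C^1$ norm with the following property. For every smooth $D$-parameter class and every $\alpha>0$, CPO with a suitable bandwidth has expected regret $O(n^\alpha\rho_n)$, uniformly over $\mathcal H_s$.

*Proof outline.* Part (a) uses the prior from Theorem 2. Part (b) uses a shift with independent components at every scale. See Appendices A.6 and A.7. ∎

For the shifts in (b), the minimax regret over $\Pi_{\rm lin}$ therefore has exactly the exponent of $\rho_n$. For the quadratic shift, its exponent of decay lies between
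$$\frac12-\frac1{2(2s+d+1-\kappa)}\qquad\text{and}\qquad\frac12-\frac1{2(2s+d+1)} .$$
For fixed $s$, both equal $\frac12-\frac1{2d}+O(d^{-3/2})$.

## 5 Conclusion

The slow rates for continuous treatments come from exact alignment between the response and the policy class. A small quadratic shift removes the alignment. Covariates then average away the kernel's bias, and with enough of them deterministic policies can be learned at the parametric rate from a merely measurable response.

Two questions remain. In fixed dimension and under the quadratic shift, we have not determined whether another learner can avoid the loss $\kappa$. Our guarantees are also statistical: the CPO objective is nonconvex, and we give no efficient algorithm for minimizing it.

## Appendix

### A.1 Reduction to Frequency Bands

Convolutions and Fourier transforms act on $t$, and $\lambda$ ranges over $1,2,4,\dots$. Put
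$$\mathcal Af(\tau)=\mathbb E_X f\big(X,\tau(X)+\xi(X)\big),\qquad f_\lambda=(K_{1/(2\lambda)}-K_{1/\lambda})*f ,$$
so that $V_\tau=\mathcal A\mu(\tau)$. The spectrum of $f_\lambda(x,\cdot)$ lies in $\lambda\le|\omega|\le4\lambda$. For $\mu\in\mathcal H_s$,
$$\|\mu_\lambda\|_\infty+\sup_x\|\mu_\lambda(x,\cdot)\|_2\le C\lambda^{-s},\qquad\|\partial_t\mu_\lambda\|_\infty\le C\lambda. \tag{2}$$
The first supremum bound follows from Taylor's formula, since all moments of $K_{1/(2\lambda)}-K_{1/\lambda}$ vanish. The $L^2$ bound then follows from the bounded support of $\mu$ and the decay of $K$. The derivative bound uses $K'\in L^1$. By Cauchy–Schwarz, also $\|\hat\mu_\lambda(x,\cdot)\|_1\le C\sqrt\lambda$.

Let $\mathcal F$ be the set of Borel $f$ with $|f|\le1$ that vanish for $|t|>4$. With $s=0$, (2) holds throughout $\mathcal F$. Hence so do all the band estimates below, which use only (2) and the location of the spectrum.

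Since $|\tau(x)-t|\ge1$ for $t\notin[-1,2]$,
$$\big|\mathbb E[\hat v_\tau\mid\xi]-\mathcal A(K_h*\mu)(\tau)\big|\le\int_{|u|\ge1/h}|K|\le Ce^{-c/\sqrt h}. \tag{3}$$
We will also need the identity
$$V_\tau-\mathcal A(K_h*\mu)(\tau)=\sum_{\lambda\ge1/h}\mathcal A\mu_\lambda(\tau). \tag{4}$$
For $s>0$ it holds by uniform convergence. For $s=0$, let $\mathcal N\subset\mathbb B\times[-3,3]$ be the Borel set on which $K_{1/\lambda}*\mu\not\to\mu$. Its $t$-sections are null by Lebesgue's differentiation theorem. By dominated convergence, (4) holds whenever $\mathcal A\mathbb I_{\mathcal N}(\tau)=0$.

**Lemma 8.** Let $\Pi$ be separable in the supremum norm. Suppose $\mathbb E\sup_\Pi|\mathcal Af_\lambda|\le\epsilon_\lambda$ for all $f\in\mathcal F$ and all large $\lambda$, with $\sum\epsilon_\lambda<\infty$. Then for each $\mu\in\mathcal H_0$, almost surely, (4) holds for all $\tau\in\Pi$ and all $h$.

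*Proof.* Write $|O|$ for the $P_X\otimes\mathrm{Leb}$ measure of a set $O$. Let $O\subset\mathbb B\times(-4,4)$ be relatively open, and take continuous, compactly supported $f^{(j)}\ge0$ increasing to $\mathbb I_O$. The expansion (4) is valid for $f^{(j)}$, and $|\mathcal A(K_h*f^{(j)})|\le C|O|/h$. By monotone convergence, for small $h$,
$$\mathbb E\sup_\Pi\mathcal A\mathbb I_O\le C|O|/h+\sum_{\lambda\ge1/h}\epsilon_\lambda .$$
Choose open sets $O_k\supset\mathcal N$ with $|O_k|\to0$. Letting $k\to\infty$ and then $h\to0$ gives $\inf_k\sup_\Pi\mathcal A\mathbb I_{O_k}=0$ almost surely. ∎

**Lemma 9.** Suppose (4) holds on $\Pi$ for the realized $\xi$, and $\Pi$ has an $n^{-3}$-net of size at most $M$, where $M\ge2$. Then, with constants depending only on $q_0$ and $K$,
$$\mathbb E[\mathrm{Reg}\mid\xi]\le2\sum_{\lambda\ge1/h}\sup_\Pi|\mathcal A\mu_\lambda|+Ce^{-c/\sqrt h}+C\sqrt{\frac{\log M}{nh}} .$$

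*Proof.* Since $\mathrm{Reg}\le2$, we may assume $\log M\le nh$. Each summand of $\hat v_\tau$ is bounded by $C/h$ and has second moment at most $q_0^{-1}\int K_h^2\le C/h$. By Bernstein's inequality, the expected maximal deviation from the mean over the net is at most $C\sqrt{\log M/(nh)}$. The summands are $Ch^{-2}$-Lipschitz in $\tau$, so passing from the net to $\Pi$ costs $C/n$. Now combine (3) and (4) with $\mathrm{Reg}\le2\sup_\Pi|\hat v_\tau-V_\tau|+1/n$. ∎

### A.2 Proof of Theorem 1 and the Upper Bounds in Theorem 2

The variance bound was shown in the proof of Lemma 9. Put $F(x,\omega)=f_X(x)\hat\mu_\lambda(x,\omega)/(2\pi)$. By Fourier inversion, $\mathcal A\mu_\lambda(\tau_\theta)=2\operatorname{Re}S(\theta)$, where
$$S(\theta)=\int_{\mathbb B}\int_\lambda^{4\lambda}F(x,\omega)e^{i\omega\theta^\top z}\,d\omega\,dx .$$
Let $\theta$ be standard normal on $\mathbb R^N$; its density is bounded below on $\Theta$. Write $F'=F(x',\omega')$. Using $|F\overline{F'}|\le(|F|^2+|F'|^2)/2$,
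$$\mathbb E|S|^2=\iint F\,\overline{F'}\,e^{-\|\omega z-\omega'z'\|^2/2}\le\|F\|_2^2\sup_{y\in\mathbb R^N}\int_{\mathbb B}\int_\lambda^{4\lambda} e^{-\|y-\omega'z'\|^2/2}\,d\omega'dx' .$$
The map $(\omega',x')\mapsto\omega'z'$ is injective with Jacobian $\omega'^d\ge\lambda^d$, so the supremum is at most $C\lambda^{-d}$. By (2),
$$\int_\Theta|\mathcal A\mu_\lambda(\tau_\theta)|^2d\theta\le C\lambda^{-2s-d}. \tag{5}$$
Integrating over the intercept shows that $\mathcal A\mathbb I_{\mathcal N}(\tau_\theta)=0$ for almost every $\theta$, so (4) holds almost everywhere. Theorem 1 follows from (3), (5) and Minkowski's inequality. The integrated bound in Theorem 2 follows by the choice of $h$.

By (5), the sum $\sum_\lambda\lambda^{2s+d}|\mathcal A\mu_\lambda(\tau_\theta)|^2/\log^2(2\lambda)$ is integrable, hence finite for almost every $\theta$. At such $\theta$ the bias is $O(h^{s+d/2}\log(2/h))$, which gives the pointwise claim. ∎

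### A.3 Proof of Theorem 3

In this subsection constants depend only on $B$, $q_0$ and $K$. We may assume $d\ge44$. Put $u=\lfloor d/12\rfloor$ and $p=8u$, so that $6u\le d/2\le p$.

**Lemma 10.** For every policy $\tau$, every $\mu\in\mathcal F$ and $0<\eta\le1$,
$$\big(\mathbb E|\mathcal A\mu_\lambda(\tau)|^p\big)^{1/p}\le C(2B^2\eta)^{d/16}+C\sqrt\lambda\,\exp\big(-\sigma^2\lambda^2\eta^4/2592\big).$$

*Proof.* **Step 1: most samples are spread out.** Let $v_k$ be the volume of the unit ball of $\mathbb R^k$. The ball $\mathbb B$ contains a product of two balls of radius $2^{-1/2}$, so $v_kv_{d-k}\le2^{d/2}v_d$. Hence, for every subspace $W$ of dimension $k\le d/2$,
$$\mathbb P\big(\operatorname{dist}(X,W)\le\eta\big)\le B^dv_kv_{d-k}\,\eta^{d-k}/v_d\le(2B^2\eta)^{d/2}. \tag{6}$$
Let $x_1,\dots,x_p$ be independent copies of $X$. Call them *spread* if, for every index set $S$ of size $6u$, at least $u$ of the other $2u$ points are at distance more than $\eta$ from $\operatorname{span}(x_S)$. A union bound over $S$ and over $u$ further indices gives
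$$\mathbb P(\text{not spread})\le3^p(2B^2\eta)^{du/2}=\big(3(2B^2\eta)^{d/16}\big)^p .$$

**Step 2: spread samples have many large singular values.** Let $\mathbf X$ have columns $x_i$ and singular values $\nu_1\ge\dots\ge\nu_p$. Let $e_k$ be the $k$-th elementary symmetric polynomial of the $\nu_i^2$. It equals $\sum_{|S|=k}\det(\mathbf X_S^\top\mathbf X_S)$.

Take $k=6u$. For a spread sample $e_k>0$, since otherwise some $k$ points would span all the others. Also,
$$(k+1)e_{k+1}=\sum_{|S|=k}\det(\mathbf X_S^\top\mathbf X_S)\sum_{i\notin S}\operatorname{dist}\big(x_i,\operatorname{span}(x_S)\big)^2\ge u\eta^2e_k .$$
Each monomial of $e_{k+1}$ contains at least $u+1$ indices above $5u$. Therefore
$$(u+1)e_{k+1}\le e_k\sum_{i>5u}\nu_i^2\le3u\,\nu_{5u}^2\,e_k .$$
Together these give $\nu_{5u}^2\ge\eta^2/18$.

**Step 3: no quadratic cancellation.** Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)$ with every $|\omega_i|\ge\lambda$. Let $E$ be the span of the top $5u$ right singular vectors, and $P$ the orthogonal projection onto $E$. Then $\mathbf X^\top\mathbf X\succeq(\eta^2/18)P$.

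The space $E\cap\Omega^{-1}E$ has dimension at least $2u=p/4$, and $P\Omega P$ agrees with $\Omega$ on it. Consequently
$$\Big\|\sum_i\omega_ix_ix_i^\top\Big\|_F^2=\operatorname{tr}(\Omega\mathbf X^\top\mathbf X\,\Omega\mathbf X^\top\mathbf X)\ge\frac{\eta^4}{324}\|P\Omega P\|_F^2\ge\frac{p\lambda^2\eta^4}{1296}.$$
The matrix on the left is a block of $\sum_i\omega_iz_iz_i^\top$. Hence
$$\mathbb E_G\exp\Big(i\sum_j\omega_j\xi(x_j)\Big)=\exp\Big(-\frac{\sigma^2}2\Big\|\sum_j\omega_jz_jz_j^\top\Big\|_F^2\Big)\le e^{-p\sigma^2\lambda^2\eta^4/2592}.$$

**Step 4: the moment.** Since $p$ is even,
$$\mathbb E|\mathcal A\mu_\lambda(\tau)|^p=\mathbb E_{x_1,\dots,x_p}\,\mathbb E_G\prod_{j=1}^p\mu_\lambda\big(x_j,\tau(x_j)+\xi(x_j)\big).$$
For a spread sample, apply Fourier inversion to each factor. Step 3 then bounds the inner expectation in absolute value by $(C\sqrt\lambda)^pe^{-p\sigma^2\lambda^2\eta^4/2592}$. For any other sample, bound it by $C^p$ and use Step 1. ∎

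We now prove the theorem. If $h<1/n$, the claimed bound exceeds $2$ for large $C_2$, so assume $h\ge1/n$.

Write $\lambda=2^l/h\le n2^l$ with $l\ge0$, and apply Lemma 10 with $\eta=2^{-l/4}/(4B^2)$. Then
$$(2B^2\eta)^{d/16}\le2^{-d(1+l)/64},\qquad\sigma^2\lambda^2\eta^4\ge cC_1^2R\,2^l\log n .$$
Since $d\ge C_1R\log n$, for large $C_1$ the bound in Lemma 10 is at most $C\sqrt\lambda\,(n2^l)^{-8R}$.

Take a net of $\Pi$ with mesh $1/(n\lambda^2)$. By (2), it approximates $\mathcal A\mu_\lambda$ to within $C/(n\lambda)$. Maximizing over the net multiplies the $L^p$ norm by at most $(n\lambda^2)^{D/p}\le(n\lambda^2)^{2R}$. Moreover $(n\lambda^2)^{2R}\sqrt\lambda\le(n2^l)^{7R}$. Therefore
$$\mathbb E\sup_\Pi|\mathcal A\mu_\lambda|\le\frac C{n2^l}.$$
Lemma 8 now gives (4). In Lemma 9, the first term has expectation $O(1/n)$. So does the second, because $1/h\ge C_1\log^2n$. The third, with $M=n^{3D}$, is the stated bound. ∎

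*Remark (discrete covariates).* Assumption 1 enters only through (6). If $X$ is uniform on $\{\pm d^{-1/2}\}^d$, the probability in (6) is at most $Ce^{-cd}$ for $\eta=\frac14$ [20]. Theorem 3 then still holds if each $\mu(x,\cdot)$ is $n$-Lipschitz. Use $\eta=\frac14$ for $\lambda\le n^2$, and use $\|\mu_\lambda\|_\infty\le Cn/\lambda$ for larger $\lambda$.

### A.4 Proof of Theorem 4

Choose $M\ge e^{cd}$ unit vectors $\beta_j$ at mutual distance at least $\frac12$. Let $\tau_j$ be the map $\frac12+A\sigma\sqrt d\,\beta_j^\top x$, clipped to $[0,1]$.

For a unit vector $\beta$, the variable $\sqrt d\,\beta^\top X$ has variance at most $1$ and a density bounded by an absolute constant. For $j\ne k$, it follows that
$$\mathbb P\big(|\tau_j(X)-\tau_k(X)|\le24\sigma\big)\le C/A+8A^2\sigma^2 ,$$
where the last term accounts for clipping. Fix $A$ large and then require $\sigma$ small, so that the right side is at most $0.02$. Since $d\le n$, each $\tau_j$ lies in $\Pi_{\rm clip}$.

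Let $Y\in\{\pm1\}$ and $\mu_j(x,t)=-\delta\,\mathbb I\{|t-\tau_j(x)|\le12\sigma\}$. Under $\mu_j$, the value of $\tau$ is $-\delta\pi_j(\tau)$, where
$$\pi_j(\tau)=\mathbb P_X\big(|\tau+\xi-\tau_j|\le12\sigma\big).$$
Chebyshev's inequality gives $\mathbb E\,\pi_j(\tau_j)\ge35/36$. For every policy $\tau$ and $j\ne k$, we have $\pi_j(\tau)+\pi_k(\tau)\le1.02$. So at most one index $j$ has $\pi_j(\hat\tau)>0.51$, and this defines an estimator of $j$.

Given $\xi$, the Kullback–Leibler divergence of the sample under $\mu_j$ from the sample under $\mu=0$ is at most $24q_1\sigma n\delta^2$. Take $\delta=c\min\{1,\sqrt{d/(n\sigma)}\}$ and $j$ uniform. By Fano's inequality [21], the estimator succeeds with probability at most $\frac14$. Hence $\mathbb E\,\pi_j(\hat\tau)\le0.76$, and the expected regret is at least $\delta/5$. ∎

### A.5 Proofs of Theorem 5 and Corollary 6

Fix $1\le m\le N$ and put $a=mN-m(m-1)/2$. For $U\in\mathbb R^{N\times m}$ with singular values $\nu_1\ge\dots\ge\nu_m$, let
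$$\Phi_\delta(U)=\prod_{j=1}^m(\nu_j^2+\delta)^{-(N-m+1)/2}.$$

**Lemma 11.** For every $\delta>0$,
$$\operatorname{vol}\{U'\in\mathbb R^{N\times m}:\|U'U'^\top-UU^\top\|_F\le\delta\}\le C\delta^a\,\Phi_\delta(U).$$

*Proof.* Put $\nu_i=0$ for $i>m$, and rotate so that $UU^\top=\operatorname{diag}(\nu_i^2)$. The rows $w_1,\dots,w_N\in\mathbb R^m$ of $U'$ satisfy
$$\big|\langle w_i,w_j\rangle-\nu_i^2\,\mathbb I\{i=j\}\big|\le\delta .$$
Let $k$ be the number of $j$ with $\nu_j^2\ge4m\delta$. For $i\le k$, the Gram matrix of $w_1/\nu_1,\dots,w_i/\nu_i$ is within $\frac14$ of the identity in operator norm.

Choose the rows in order. Split $w_i$ into its component in the span of $w_1,\dots,w_l$, where $l=\min(i-1,k)$, and an orthogonal component $w_i^\perp$. The constraints $|\langle w_i,w_j\rangle|\le\delta$ confine the first component to a set of volume at most $C\prod_{j\le l}(\delta/\nu_j)$. Given that component, there are two cases.

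- If $i\le k$, then $\|w_i^\perp\|^2$ lies in $[\frac34\nu_i^2,\frac54\nu_i^2]$ and in an interval of length $2\delta$. This is a shell in dimension $m-i+1$, of volume at most $C\delta\nu_i^{m-i-1}$.
- If $i>k$, then $\|w_i^\perp\|^2\le(4m+1)\delta$. This is a ball of volume at most $C\delta^{(m-k)/2}$.

Multiply these bounds. For $j\le k$, the power of $\nu_j$ is $-(N-j)+(m-j-1)=-(N-m+1)$. The power of $\delta$ is
$$\frac{k(k+1)}2+\frac{(N-k)(m+k)}2=a-\frac{(m-k)(N-m+1)}2 .$$
Since $\nu_j^2+\delta\asymp\nu_j^2$ for $j\le k$, and $\nu_j^2+\delta\asymp\delta$ for $j>k$, this is the claim. ∎

**Lemma 12.** Let $f$ be real and Borel. Suppose each $f(x,\cdot)$ is continuous, with spectrum in $\lambda\le|\omega|\le4\lambda$ and $L^2$ norm at most $1$. Then, for every real Borel function $\tau$,
$$\big(\mathbb E|\mathcal Af(\tau)|^{2m}\big)^{1/(2m)}\le C\sigma^{-N/2}\lambda^{-d/2+(m-1)/4}\sqrt{\log(2\lambda)} .$$

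*Proof.* We have $\mathcal Af(\tau)=2\operatorname{Re}S$, where
$$S=\int_{\mathbb B}\int_\lambda^{4\lambda}F(x,\omega)e^{i\omega\sigma z^\top Gz}\,d\omega\,dx,\qquad F(x,\omega)=\frac{f_X(x)}{2\pi}\hat f(x,\omega)e^{i\omega\tau(x)} .$$
Note that $\sup_x\|F(x,\cdot)\|_2\le C$.

To $(x,\omega)$ associate the vector $u=\sqrt{\omega/\lambda}\,z\in\mathbb R^N$. This map is injective, with $\|u\|\le3$ and $dx\,d\omega\le2\lambda\,du$. For an $m$-tuple $(\mathbf x,\boldsymbol\omega)$, let $U$ be the matrix with these vectors as columns, and put $\mathbf F=\prod_iF(x_i,\omega_i)$. Then $\sum_i\omega_iz_iz_i^\top=\lambda UU^\top$. Arguing as in A.2,
$$\mathbb E|S|^{2m}=\iint\mathbf F\,\overline{\mathbf F'}\,e^{-\sigma^2\lambda^2\|UU^\top-U'U'^\top\|_F^2/2}\le C\lambda^m\int|\mathbf F|^2\int e^{-\sigma^2\lambda^2\|UU^\top-U'U'^\top\|_F^2/2}\,dU'\,d\mathbf x\,d\boldsymbol\omega .$$
For $y\ge0$ we have $e^{-y^2/2}=\int_0^\infty\mathbb I\{y\le v\}\,ve^{-v^2/2}dv$. Lemma 11, with $\delta=v/(\sigma\lambda)$, therefore gives
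$$\mathbb E|S|^{2m}\le C\lambda^m\int_0^\infty ve^{-v^2/2}\,\delta^a\Big(\int|\mathbf F|^2\,\Phi_\delta(U)\,d\mathbf x\,d\boldsymbol\omega\Big)dv. \tag{7}$$

Changing $\boldsymbol\omega$ within $[\lambda,4\lambda]^m$ changes each singular value of $U$ by a factor of at most $2$. So, up to a constant, we may replace $\Phi_\delta(U)$ by its average over $\boldsymbol\omega$ and then integrate out $|\mathbf F|^2$. The bracket in (7) is thus at most $C\int\Phi_\delta(U)\,dU$, taken over matrices whose columns have norm at most $3$.

Under Lebesgue measure, the singular values have density proportional to $\prod_j\nu_j^{N-m}\prod_{i<j}|\nu_i^2-\nu_j^2|$ [15]. The second product is bounded on our domain. Hence the bracket is at most
$$C\Big(\int_0^C\frac{d\nu}{\sqrt{\nu^2+\delta}}\Big)^m\le C\log^m(2+1/\delta).$$
Substituting into (7) gives $\mathbb E|S|^{2m}\le C\lambda^m(\sigma\lambda)^{-a}\log^m(2\lambda)$. Finally, $a\le mN$ and $(a-m)/(2m)=d/2-(m-1)/4$. ∎

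*Proof of Theorem 5.* Let $m$ attain $\kappa$, and put $H(\theta)=\mathcal A\mu_\lambda(\tau_\theta)$. For $S\subset\{1,\dots,D\}$, let $\partial_S$ differentiate once in each coordinate in $S$.

Partition $[0,1]^D$ into cubes of side $1/\lambda$. On an interval of that length, $\sup|g|\le\lambda\int|g|+\int|g'|$. Applying this in each coordinate, and then Jensen's inequality, gives
$$\sup_\theta|H(\theta)|^{2m}\le C\lambda^D\sum_S\int_{[0,1]^D}\big|\lambda^{-|S|}\partial_SH(\theta)\big|^{2m}d\theta .$$
By the chain rule, $\partial_SH(\theta)$ is a bounded number of terms $\mathcal A(g\,\partial_t^j\mu_\lambda)(\tau_\theta)$. Here $j\le|S|$, and $g=g_\theta(x)$ is bounded and nonrandom. Each function $g\,\partial_t^j\mu_\lambda$ has spectrum in the same band and $L^2$ norm in $t$ at most $C\lambda^{j-s}$.

By Lemma 12, and because $\gamma=s+\frac d2-\frac{m-1}4-\frac D{2m}$,
$$\Big(\mathbb E\sup_\Pi|\mathcal A\mu_\lambda|^{2m}\Big)^{1/(2m)}\le C\sigma^{-N/2}\lambda^{-\gamma}\sqrt{\log(2\lambda)} . \tag{8}$$
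When $s=0$, Lemma 8 supplies (4). Sum (8) over $\lambda\ge1/h$ and apply Lemma 9 with $\log M\le C\log n$. ∎

*Proof of Corollary 6.* By (8), Markov's inequality and the Borel–Cantelli lemma, almost surely $\sup_\Pi|\mathcal A\mu_\lambda|=O(\lambda^{-\gamma}\log^2(2\lambda))$. Apply Lemma 9 for each such $\xi$. The law of (1) has the same null sets as Lebesgue measure on quadratic polynomials. ∎

### A.6 Lower Bounds in Theorems 2 and 7(a)

**The prior.** Define $b$ by $nb^{2s+d+1}=\delta$, where $\delta$ is a small constant chosen below. Put $w=b^{s+d/2}$, which has order $\rho_n$. Until $\delta$ is fixed, constants do not depend on it.

Take a smooth $\psi\ge0$, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\psi(\cdot-k)=1$. Tile $\mathbb R^d$ by cubes $J$ of side $b$. For $i=(J,k)$ with $J$ meeting $\mathbb B$ and $|kb|\le\frac52$, let
$$\phi_i(x,t)=c_0b^s\,\mathbb I_J(x)\,\psi(t/b-k).$$
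Choose a parity uniformly at random, reveal it to the learner, and keep only the indices with $k$ of that parity. The remaining $\phi_i$ have disjoint supports. Let $\mu=\sum_i\zeta_i\phi_i$ with independent uniform signs $\zeta_i$, and let $Y\in\{\pm1\}$. For small $c_0$ and large $n$, we have $\mu\in\mathcal H_s$ and $|\mu|\le\frac12$.

Fix a shift $\xi$ that is bounded by $1$ and $1$-Lipschitz. For $\tau\in\Pi_{\rm lin}$, put $a_i(\tau)=\mathcal A\phi_i(\tau)$, so that $V_\tau=\sum_i\zeta_ia_i(\tau)$.

Since $\tau+\xi$ is $2$-Lipschitz, at most $Cb^{-d}$ of the $a_i(\tau)$ are nonzero. Each is at most $Cb^{s+d}$, and over both parities they sum to $c_0b^s$. Using Cauchy–Schwarz for the lower bound,
$$\sum_ia_i(\tau)^2\le Cw^2\ \text{ for both parities},\qquad\sum_ia_i(\tau)^2\ge cw^2\ \text{ for at least one}. \tag{9}$$

**The posterior.** Given the data, the signs are independent, with means
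$$\bar\zeta_i=\tanh L_i,\qquad L_i=\sum_jy_j\operatorname{artanh}\phi_i\big(x_j,t_j+\xi(x_j)\big).$$
Let $n_i$ count the observations at which $\phi_i\ne0$. Since $q$ is bounded, $\mathbb En_i\le Cnb^{d+1}$.

Given the design $(x_j,t_j)_{j\le n}$, the $\bar\zeta_i$ are independent and symmetric. Given also $\zeta_i$, both the variance and the absolute mean of $L_i$ are at most $Cb^{2s}n_i$. Since $\bar\zeta_i^2\le\min(1,L_i^2)$,
$$\mathbb E[\bar\zeta_i^2\mid\text{design}]\le Cb^{2s}n_i,\qquad\mathbb E\bar\zeta_i^2\le C\delta. \tag{10}$$

**Evaluation.** Take $\xi=0$. The Bayes risk for $V_\tau$ is $\sum_ia_i(\tau)^2(1-\mathbb E\bar\zeta_i^2)$, averaged over the parity. For small $\delta$, (9) and (10) bound this below by $cw^2$, for every $\tau\in\Pi_{\rm lin}$. Integrating over $\Theta$ completes the proof of Theorem 2.

**The best policy.** With probability at least $\frac12$, the parity satisfies the lower bound in (9) for the constant policy $0$. Condition on this event.

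Fix an even integer $\ell>\sqrt d+2$, and consider the constant policies $0,\ell b,2\ell b,\dots$ in $[0,1]$. Their coefficient vectors are translates of one another, with disjoint supports. Their values are therefore i.i.d., and there are at least $c/b$ of them.

Each value has variance of order $w^2$, and its summands are at most $Cwb^{1/2}$. The Berry–Esseen error is thus $O(b^{1/2})$. So, for large $n$, each value is below $-cw\sqrt{\log(1/b)}$ with probability at least $b^{1/4}$. Some value is below this level with probability tending to one, and the positive part of the minimum has mean $O(w)$. Hence
$$\mathbb E\inf_\tau V_\tau\le-c_1w\sqrt{\log(1/b)} . \tag{11}$$

**The learned policy.** Put $Z_\tau=\sum_i\bar\zeta_ia_i(\tau)$. Then $\mathbb EV_{\hat\tau}=\mathbb EZ_{\hat\tau}\ge-\mathbb E\sup_\tau|Z_\tau|$.

Suppose $|v|\max_ia_i(\tau)\le1$. By symmetry, the bound $\cosh y\le1+y^2$ on $[-1,1]$, and (10),
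$$\mathbb Ee^{vZ_\tau}\le\mathbb E\exp\Big(Cv^2b^{2s}\sum_ia_i(\tau)^2n_i\Big)\le\exp(C\delta v^2w^2).$$
For the second inequality, the exponent is a sum of $n$ i.i.d. variables in $[0,C]$. Its exponential moment is therefore at most the exponential of a constant times its mean.

Take a net of $\Pi_{\rm lin}$ with mesh $b^{d+1}$ and size at most $b^{-C}$. It approximates $Z_\tau$ to within $Cb^{s-1}b^{d+1}=o(w)$. The choice $v=\pm w^{-1}\sqrt{\log(1/b)/\delta}$ is admissible for large $n$, and gives
$$\mathbb E\sup_\tau|Z_\tau|\le Cw\sqrt{\delta\log(1/b)}+o(w).$$
Fix $\delta$ so that $C\sqrt\delta\le c_1/2$. Comparison with (11) gives Bayes regret at least $c\rho_n\sqrt{\log n}$, uniformly over the shifts considered. Regret is nonnegative for all other shifts and parities, and the prior does not depend on $\xi$. This proves Theorem 7(a). ∎

### A.7 Proof of Theorem 7(b)

Let $\chi$ be smooth, equal to $1$ on $[0,1]^d$, and supported in $(-1,2)^d$. Let the variables $g_{l,k}$ be i.i.d. with a smooth density supported in a small interval around $0$. Put
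$$\xi(x)=\sum_{l\ge1}l^{-2}2^{-l}\sum_{k\in\mathbb Z^d}g_{l,k}\,\chi(2^lx-k).$$
Its $C^1$ norm is at most a constant times the length of that interval. Constants below may depend on this density and on $\alpha$.

Fix $\alpha\in(0,1)$. For large $\lambda$, choose $l$ with $2^{-l}\asymp\lambda^{\alpha-1}$. Write $\mathcal A\mu_\lambda(\tau)=\sum_kW_k$, where $W_k$ is the contribution of the cube $J_k=2^{-l}(k+[0,1)^d)$. Then $|W_k|\le C\lambda^{-s}\,\mathbb P(X\in J_k)$, and $\sum_k\mathbb P(X\in J_k)^2\le C2^{-ld}$.

Fix one of the $2^d$ residue classes of $k$ modulo $2$. Condition on all the variables except the $g_{l,k}$ in that class. On each cube $J_k$ of the class, $\xi$ is then a fixed function plus $l^{-2}2^{-l}g_{l,k}$. The corresponding $W_k$ are therefore independent.

Let $\varphi$ be the characteristic function of $g_{l,k}$. By Fourier inversion, the conditional means of these $W_k$ have total absolute value at most
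$$C\sqrt\lambda\sup_{|\omega|\ge\lambda}\big|\varphi(l^{-2}2^{-l}\omega)\big| .$$
This decays faster than any power of $\lambda$, because $\varphi$ is a Schwartz function and $l^{-2}2^{-l}\lambda\gtrsim\lambda^\alpha/\log^2\lambda$.

Apply Hoeffding's inequality in each class, and take a union bound over a net of $\Pi$ with mesh $\lambda^{-s-d-1}$. This gives
$$\mathbb E\sup_\Pi|\mathcal A\mu_\lambda|\le C\lambda^{-\gamma'}\sqrt{\log(2\lambda)},\qquad\gamma'=s+(1-\alpha)d/2 .$$
By Lemmas 8 and 9, the bandwidth $h\asymp n^{-1/(2\gamma'+1)}$ gives expected regret $O(n^{-\gamma'/(2\gamma'+1)}\sqrt{\log n})$. Since $\alpha$ may be taken arbitrarily small, the claim follows. ∎
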